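\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Yule's ``nonsense correlation'':\\ how far can the moments take us?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 1926, Yule observed that the empirical correlation of two independent random walks is often far from zero. Its limit is the empirical correlation of two independent Wiener processes. Ernst, Rogers and Zhou approximated the density $f$ of this limit by the polynomial of degree $n$ with the same moments up to order $n$, and left the rate of convergence open. We prove that the error is $\exp\{-(1+o(1))\sqrt{2\pi n}\}$ in every $L^q$ norm, and that no other polynomials improve this rate. More generally, take two copies, independent or with constant correlation in $(-1,1)$, of a zero-mean Gaussian process whose covariance eigenvalues are asymptotic to a positive multiple of $k^{-p}$, $p>1$. The optimal polynomial rate is then $\exp\{-(K+o(1))n^{2/(p+2)}\}$, with $K$ explicit.

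For independent Wiener processes we prove two more results. A non-polynomial use of the same moments has error $O(\exp(-n^\eta))$ for any given $\eta<2/3$, and no rule exceeds the exponent $2/3$ uniformly over densities with the analyticity and decay of $f$. Finally, $f$ has a natural boundary, so its moments obey no linear recurrence with polynomial coefficients.
\end{abstract}

\section{Introduction}

How well do we know a density once we know its first $n$ moments? The question arises for one of the oldest distributions in time series analysis. Yule \cite{yule} found that the empirical correlation of two independent random walks remains widely dispersed, and the author of \cite{phillips} identified its limit $\rho$ as the empirical correlation of two independent Wiener processes. The variance of $\rho$ was found in \cite{esw}. The authors of \cite{erz} then calculated the moments up to order 16, and approximated the density $f$ of $\rho$ by
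\begin{equation}\label{fhat}
\hat f_n=\sum_{k=0}^n a_kP_k,\qquad a_k=(k+\tfrac12)\,EP_k(\rho),
\end{equation}
where $P_k$ is the Legendre polynomial. They did the same for Ornstein-Uhlenbeck processes, Brownian bridges and correlated Brownian motions. They judged convergence numerically, remarking that the rate is governed by regularity properties of $f$ which are hard to extract from their generating function.

The closest later work is \cite{pillai}. Its author uses rotation invariance and Abel inversion to express $f$ as an integral transform of the density of a ratio of two independent quadratic forms, and proves for Wiener processes that
\begin{equation}\label{pillai}
f(1-\varepsilon)\sim\sqrt\pi\,\varepsilon^{-2}e^{-\pi/\sqrt{2\varepsilon}}.
\end{equation}
For Wiener processes, that paper also continues the ratio density to a cut plane, finds its endpoint behavior in a complex sector, and estimates its Taylor coefficients. It points out that no fixed polynomial can reproduce \eqref{pillai}. We know of no earlier determination of the rate for \eqref{fhat}, or of a lower bound for competing methods. The present paper supplies both.

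We first fix notation. Let $X_0,X_1$ be independent copies of a zero-mean Gaussian process with paths in $L^2[0,1]$. For $c\in(-1,1)$, set $X_2=cX_1+\sqrt{1-c^2}\,X_0$, and define
\[
\bar X_i=\int_0^1X_i\,dt,\qquad
Y_{ij}=\int_0^1(X_i-\bar X_i)(X_j-\bar X_j)\,dt,\qquad
\rho=\frac{Y_{12}}{\sqrt{Y_{11}Y_{22}}}.
\]
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of the covariance operator of $X_1-\bar X_1$. We assume throughout that
\begin{equation}\label{P}
\lambda_k/\lambda_1\sim\kappa k^{-p}\qquad\text{for some }\kappa>0,\ p>1.
\end{equation}
All four examples of \cite{erz} satisfy this with $p=2$. We write $f$ for the density of $\rho$, $\|\cdot\|_q$ for the norm of $L^q(-1,1)$, and
\[
\Omega=\mathbb C\setminus\bigl((-\infty,-1]\cup[1,\infty)\bigr).
\]
The map $\tanh$ takes the strip $|\Im z|<\pi/2$ conformally onto $\Omega$. The letters $C$ and $\delta$ denote positive constants which may change from line to line.

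Our contributions, in order of importance, are the following.
\begin{enumerate}
\item Under \eqref{P}, both the error of $\hat f_n$ and the error of the \emph{best} polynomial of degree $n$ are $\exp\{-(K+o(1))n^{2/(p+2)}\}$, with $K$ explicit (Theorem \ref{rate}). For independent Wiener processes $K=\sqrt{2\pi}$, and we also find the asymptotics of $a_n$ (Theorem \ref{wiener}).
\item For independent Wiener processes, giving up polynomials raises the exponent of $n$ from $1/2$ to any number below $2/3$. No rule based on $n$ moments goes beyond $2/3$ in the worst case over densities with the analyticity and decay of $f$. We prove this by constructing such densities with exactly the same first $n$ moments as $f$ (Theorem \ref{minimax}).
\item For independent Wiener processes or Brownian bridges, $f$ cannot be continued across any point of the two cuts bounding $\Omega$. Hence no linear differential equation for $f$, and no linear recurrence for the moments, has polynomial coefficients (Theorem \ref{boundary}).
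\end{enumerate}

\section{The density in the complex plane}\label{complex}

Rescale so that $\lambda_1=1$. Let $\nu$ be the multiplicity of this eigenvalue, and put
\begin{gather*}
\gamma=1/p,\qquad \omega=\min(\pi,\pi p/2),\qquad \tau=\omega-\pi/2,\\
A=\frac{\pi\kappa^\gamma}{2\sin\pi\gamma},\qquad \sigma(y)=\gamma Ay^\gamma,\qquad
C_0=\prod_{k>\nu}(1-\lambda_k)^{-1/2}.
\end{gather*}
Note that $0<\tau\le\omega/2$. We say that an asymptotic relation at $0$ or $\infty$ holds \emph{sectorially} in an open sector if, in each smaller closed sector, the functions are holomorphic near the limit point and the relation is uniform. By Cauchy's estimate, $F\sim G$ sectorially implies $t(F'/F-G'/G)\to0$ sectorially. This justifies each differentiation of an asymptotic relation below.

The Laplace transform
\[
L(t)=Ee^{-tY_{11}/2}=\prod_k(1+\lambda_kt)^{-1/2}=:e^{-\Phi(t)}
\]
extends holomorphically off $(-\infty,-1]$. The number $N(u)$ of indices with $1/\lambda_k\le u$ is asymptotic to $(\kappa u)^\gamma$. Therefore, as $t\to\infty$ sectorially in $|\arg t|<\pi$,
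\begin{equation}\label{Phi}
\Phi(t)=\frac t2\int_0^\infty\frac{N(u)\,du}{u(u+t)}\sim At^\gamma,\qquad t\Phi'(t)\sim\sigma(t).
\end{equation}
In particular $L(t)=O(e^{-\delta|t|^\gamma})$ in closed subsectors of $|\arg t|<\omega$.

\begin{proposition}\label{edge}
Under \eqref{P}, the density $f$ exists and is positive on $(-1,1)$, and $f(\tanh z)$ extends holomorphically to $|\Im z|<\tau$. As $\alpha\to0$, sectorially in $|\arg\alpha|<\omega/2$,
\begin{equation}\label{edgeeq}
f(\cos\alpha)\sim\frac{2C_0\sqrt{1-c}}{\Gamma(\nu/2)}\;\alpha^{-3}\sigma(y)^{\nu/2}L(y),
\qquad y=\frac{1-c}{1+c}\cdot\frac4{\alpha^2}.
\end{equation}
The same holds for $f(-\cos\alpha)$ with $-c$ in place of $c$.
\end{proposition}

\begin{proof}
(i) Let $S(y)=P(Y_{11}>yY_{00})$. Laplace inversion gives, for $y>0$,
\begin{equation}\label{S}
S(y)=\frac1{2\pi i}\int_{\Re t=1/2}L(-t)L(yt)\,\frac{dt}t.
\end{equation}
By \eqref{Phi} we may bend the line into the two rays $\frac12+re^{\pm i\psi}$, $r\ge0$, for any $\psi\in(\pi-\omega,\pi/2)$. The new integral converges locally uniformly in $|\arg y|<\omega-\psi$. Letting $\psi\downarrow\pi-\omega$ continues $S$ to $|\arg y|<2\tau$.

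\medskip\noindent
(ii) We claim that, as $y\to\infty$ sectorially in $|\arg y|<\omega$,
\begin{equation}\label{Sasy}
S(y)\sim \frac{C_0}{\Gamma(\nu/2)}\,\sigma(y)^{\nu/2-1}L(y).
\end{equation}
Fix $\omega'<\omega$, and then $\psi>0$ with $\omega'+\psi<\omega$ and $\gamma\omega'+\psi<\pi/2$. For large $y$ with $|\arg y|\le\omega'$, write $\sigma=\sigma(y)$ and integrate along the rays $t=1-|\sigma|^{-1}+re^{\pm i\psi}$. Uniformly on these rays,
\[
|L(-t)|\le C|1-t|^{-\nu/2}e^{C|t|^\gamma},\qquad
\frac d{dr}\Phi(yt)=(1+o(1))\,\sigma t^{\gamma-1}e^{\pm i\psi}.
\]
The argument of $\sigma t^{\gamma-1}e^{\pm i\psi}$ is at most $\gamma\omega'+\psi$ in absolute value, so
\[
|L(yt)|\le C|L(y)|\exp\{-\delta|\sigma|\,((1+r)^\gamma-1)\}.
\]
Thus the integral converges for large $y$. It is holomorphic in $y$, since the vertex may be held locally fixed, and it agrees with \eqref{S} for large real $y$ by Cauchy's theorem. When $\sigma(1-t)$ is bounded,
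\[
L(-t)L(yt)/t\sim C_0L(y)(1-t)^{-\nu/2}e^{\sigma(1-t)}.
\]
Rescale $1-t$ by $|\sigma|$. Dominated convergence and Hankel's integral for $1/\Gamma$ give \eqref{Sasy}.

\medskip\noindent
(iii) We pass from $S$ to $f$ by the reduction of \cite{pillai}, which we derive in coordinates suited to analytic continuation. Write the matrix $Y=(Y_{ij})_{i,j=1,2}$ as
\[
\frac Y{\sqrt{\det Y}}=\begin{pmatrix}x_0+x_1&x_2\\x_2&x_0-x_1\end{pmatrix},
\]
where $(x_0,x_1,x_2)=(\cosh z\cosh s,\ \cosh z\sinh s,\ \sinh z)$. Then $\rho=\tanh z$ and $Y_{11}/Y_{22}=e^{2s}$. The maps $Y\mapsto BYB^\top$ act on $x$ as Lorentz transformations, so they preserve the measure $dx_1dx_2/x_0=\cosh z\,dz\,ds$.

When $c=0$ we have $Y=\sum\lambda_k\xi_k\xi_k^\top$ for independent standard normal vectors $\xi_k\in\R^2$. This law is absolutely continuous and rotation invariant. So the density of $x$ with respect to $\cosh z\,dz\,ds$ is a function $m(x_0)$. Define
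\[
\cA g(u)=\int_\R g(u\cosh r)\,dr,\qquad Q(\cosh s)=-\cosh s\,\frac d{ds}S(e^{2s}),
\]
so that $Q(\cosh s)/\cosh s$ is the density of $s$. Integrating out $z$ gives the first of the identities
\begin{equation}\label{abel}
Q=\cA[u\,m(u)],\qquad m=-\frac1{2\pi}\cA Q'.
\end{equation}
The second is Abel's inversion of the first. Indeed, Tonelli's theorem gives $\int_\R Q(\sqrt{u^2+x^2})\,dx=2\pi\int_u^\infty v\,m(v)\,dv$, and we differentiate.

For general $c=\tanh a$, we reduce to $c=0$ by a linear map of $(X_1,X_2)$. This replaces $m(x_0)$ by $m(x_0\cosh a-x_2\sinh a)$. Integrating out $s$, we obtain
\begin{equation}\label{fm}
f(\tanh z)=\cosh^3z\int_\R m\bigl(\cosh(z-a)+\cosh a\cosh z\,(\cosh s-1)\bigr)\,ds.
\end{equation}

\medskip\noindent
(iv) The density of $s$ is even and, by (i), holomorphic in $|\Im s|<\tau$. Hence $Q$ is holomorphic on the image of this strip under $\cosh$. The image is the convex region bounded by a branch of a hyperbola with asymptotic directions $\pm\tau$, or the right half-plane if $\tau=\pi/2$. It lies in the sector $|\arg u|<\tau$, and is preserved by adding elements of that sector. With the decay given by \eqref{Sasy}, formulas \eqref{abel} and \eqref{fm} therefore continue $m$ to the same region, and $f(\tanh z)$ to $|\Im z|<\tau$. By (ii), they also continue $m$ to large $u$ in closed subsectors of $|\arg u|<\omega/2$, and $f(\tanh z)$ to the corresponding half-strips.

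For the asymptotics, put $u=\cosh s$. Since $e^{2s}=4u^2+O(1)$ and $\Phi'\to0$, we have $L(e^{2s})\sim L(4u^2)$. Writing $\sigma$ and $S$ for the values at $4u^2$, and differentiating \eqref{Sasy}, we find
\[
Q(u)\sim2u\sigma S,\qquad Q'(u)\sim-4\sigma^2S.
\]
Suppose that $G(u)$ is sectorially asymptotic to a nonzero multiple of $u^dL(4u^2)$, with $d$ real, and that $v/u\to\ell>0$. Integrating the estimate for $\Phi'$ in \eqref{Phi} shows that, uniformly in $x\ge0$,
\[
\frac{G(u+vx)}{G(u)}=(1+o(1))(1+\ell x)^d
\exp\Bigl\{-(1+o(1))\frac\sigma\gamma\bigl((1+\ell x)^{2\gamma}-1\bigr)\Bigr\}.
\]
As $\Re\sigma\ge\delta|\sigma|$, Laplace's method gives
\[
\int_\R G\bigl(u+v(\cosh r-1)\bigr)\,dr\sim G(u)\sqrt{\pi/(\ell\sigma)}.
\]
Applied to \eqref{abel} with $\ell=1$, this yields $m(u)\sim2\pi^{-1/2}\sigma^{3/2}S$. In particular the nonnegative function $m$ is eventually positive, so $f>0$. Applied to \eqref{fm} with $u=\cosh(z-a)$ and $\ell=e^a\cosh a=1/(1-c)$, it yields
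\[
f(\tanh z)\sim2\sqrt{1-c}\;\sigma S\cosh^3z.
\]
If $\tanh z=\cos\alpha$, then $\cosh z=1/\sin\alpha$ and $4u^2=y+O(1)$, with $y$ as in \eqref{edgeeq}. This proves \eqref{edgeeq}. Replacing $X_2$ by $-X_2$ gives the last assertion.
\end{proof}

\section{Approximating the density by polynomials}\label{poly}

The main result is as follows.

\begin{theorem}\label{rate}
Assume \eqref{P}, and let
\begin{equation}\label{K}
K=\frac{p+2}2\,\sin\Bigl(\frac{\pi p}{2p+4}\Bigr)
\left\{4\kappa\,\frac{1-|c|}{1+|c|}\Bigl(\frac{\pi}{p\sin(\pi/p)}\Bigr)^p\right\}^{1/(p+2)}.
\end{equation}
For every $q\in[1,\infty]$, as $n\to\infty$,
\[
\log\|f-\hat f_n\|_q\ \sim\ \log\inf_{\deg P\le n}\|f-P\|_q\ \sim\ -Kn^{2/(p+2)}.
\]
\end{theorem}

Steepest descent is a classical tool for the expansion coefficients of functions with endpoint singularities; see \cite{elliott,miller}, and \cite{boyd} for related results. Here the singularity is known only asymptotically. We must also control the oscillation of the coefficients, because the lower bound is claimed for all large $n$.

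\begin{proof}
(i) Stieltjes' integral \cite[Section 4.8]{szego} states that, for $0<\alpha<\pi$,
\[
P_n(\cos\alpha)=\frac2\pi\Im\bigl[e^{i(n+1)\alpha}J_n(\alpha)\bigr],\qquad
J_n(\alpha)=\int_0^1\frac{t^n\,dt}{(1-t)^{1/2}(1-te^{2i\alpha})^{1/2}}.
\]
The function $J_n$ is holomorphic in $\Im\alpha>0$, where $|1-te^{2i\alpha}|\ge\frac12|1-e^{2i\alpha}|$. For small $\alpha$ in this half-plane it follows that $|J_n(\alpha)|\le C|\alpha|^{-1/2}$. By dominated convergence,
\[
J_n(\alpha)\sim\sqrt{\pi/n}\,(-2i\alpha)^{-1/2}\qquad(\alpha\to0,\ n|\alpha|\to\infty).
\]
Put $\beta=2/p$ and $\theta=\pi/(2+2\beta)$, so that $\theta<\omega/2$. Insert Stieltjes' integral into $EP_n(\rho)=\int_0^\pi P_n(\cos\alpha)f(\cos\alpha)\sin\alpha\,d\alpha$. By Proposition \ref{edge}, for a small fixed $\varepsilon$ we may move the path to the polygon with vertices $0$, $\varepsilon e^{i\theta}$, $\pi-\varepsilon e^{-i\theta}$, $\pi$. The horizontal side contributes $O(e^{-\delta n})$. Reflecting the last side by $\alpha\mapsto\pi-\bar\alpha$, we get
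\begin{gather}
EP_n(\rho)=\frac2\pi\Im\bigl[I_n^++(-1)^nI_n^-\bigr]+O(e^{-\delta n}),\label{ends}\\
I_n^\pm=\int_0^{\varepsilon e^{i\theta}}e^{i(n+1)\alpha}J_n(\alpha)f(\pm\cos\alpha)\sin\alpha\,d\alpha.\notag
\end{gather}

\medskip\noindent
(ii) Proposition \ref{edge} and \eqref{Phi} give, sectorially,
\begin{equation}\label{form}
f(\cos\alpha)\sim D\alpha^{-d}e^{-\Psi(\alpha)},\qquad\Psi(\alpha)\sim b\alpha^{-\beta},\qquad
b=A\Bigl(4\,\frac{1-c}{1+c}\Bigr)^\gamma,
\end{equation}
with $D>0$ and $d$ real. The following argument applies to any representation of this form.

Set $\alpha=n^{-1/(1+\beta)}\zeta$, and write $in\alpha-\Psi(\alpha)=n^{\beta/(1+\beta)}\phi_n(\zeta)$. Then $\phi_n(\zeta)\to\phi(\zeta)=i\zeta-b\zeta^{-\beta}$ locally uniformly in the sector. On the ray of integration,
\[
\phi(re^{i\theta})=-e^{-i\beta\theta}(r+br^{-\beta}),\qquad\cos\beta\theta=\sin\theta>0.
\]
So $\Re\phi$ has a unique, nondegenerate maximum on the ray, at the critical point $\zeta_0=(b\beta)^{1/(1+\beta)}e^{i\theta}$ of $\phi$. Its value is $-K_+$, where
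\[
K_+=(1+1/\beta)(b\beta)^{1/(1+\beta)}\sin\theta.
\]
If $\varepsilon$ is small enough, then $\Re\phi_n(re^{i\theta})\le-(r+\frac12br^{-\beta})\sin\theta$ on the whole path. Together with local uniform convergence, this shows that the part of the path outside a fixed neighborhood of $\zeta_0$ contributes $O(\exp\{-(K_++\delta)n^{\beta/(1+\beta)}\})$.

By Hurwitz's theorem, $\phi_n$ has exactly one critical point $\zeta_n$ near $\zeta_0$, and $\zeta_n\to\zeta_0$. Translate the remaining short segment so that it passes through $\zeta_n$; the two connecting pieces obey the bound just given. Let $\alpha_n=n^{-1/(1+\beta)}\zeta_n$ and $\Theta(n)=in\alpha_n-\Psi(\alpha_n)$. Since all derivatives of $\phi_n$ converge near $\zeta_0$, Laplace's method gives
\begin{equation}\label{saddle}
I_n^+\sim D\sqrt{\frac\pi n}\,(-2i\alpha_n)^{-1/2}\alpha_n^{1-d}
\Bigl(\frac{2\pi}{b\beta(1+\beta)}\Bigr)^{1/2}\alpha_n^{1+\beta/2}\,e^{\Theta(n)}.
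\end{equation}
The factor before $e^{\Theta(n)}$ is asymptotic to a nonzero complex constant times a real power of $n$. Thus $\log|I_n^+|\sim-K_+n^{2/(p+2)}$. The same holds for $I_n^-$, with a constant $K_-$ obtained by changing the sign of $c$.

\medskip\noindent
(iii) By symmetry assume $c\ge0$, so that $K_+=K$. If $c>0$ then $K_->K$, and if $c=0$ then $I_n^-=I_n^+$. Since $f$ is continuous on $[-1,1]$ and $|P_k|\le1$, \eqref{ends} gives
\[
\|f-\hat f_n\|_\infty\le\sum_{k>n}|a_k|\le\exp\{-(K+o(1))n^{2/(p+2)}\}.
\]

For the lower bound, observe that $\alpha_n$ is defined for all large real $n$, and is smooth in $n$ by the implicit function theorem. As it is a critical point, $\Theta'(n)=i\alpha_n$. Hence
\[
\frac d{dn}\Im\Theta(n)\sim(\Re\zeta_0)\,n^{-1/(1+\beta)},\qquad\Re\zeta_0>0.
\]
So $\Im\Theta$ changes by $o(1)$ between consecutive even integers, and by more than $2\pi$ over $[n,n+Cn^{1/(1+\beta)}]$ when $C$ is large. For every large $n$ there is therefore an even $k>n$ with $k\sim n$ and $|\Im I_k^+|\ge\frac12|I_k^+|$. By \eqref{ends},
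\[
|EP_k(\rho)|\ge\exp\{-(K+o(1))n^{2/(p+2)}\}.
\]
If $\deg P\le n$, orthogonality gives $|EP_k(\rho)|=|\int(f-P)P_k|\le\|f-P\|_1$. The lower bound in $L^1$ and the upper bound in $L^\infty$ cover every $q$.
\end{proof}

\begin{remark}
The same rate holds for the uniform error in the distribution function, which is what matters for critical values. Indeed, integration by parts bounds $|\int(f-P)P_k|$ by $Ck^2\sup_x|\int_{-1}^x(f-P)|$.
\end{remark}

\section{Examples}

We now apply Theorem \ref{rate} to the four examples of \cite{erz}, and to one more. Subtracting the time average compresses the covariance operator to a hyperplane. The eigenvalues interlace, so their asymptotics are unchanged. We take $c=0$ except in Section \ref{cbm}.

\subsection{Brownian motion}

Here $\lambda_k=(\pi k)^{-2}$, so $p=2$, $\kappa=\nu=1$, $C_0=\sqrt2$ and $K=\sqrt{2\pi}$. After rescaling, $L(t)=(\pi\sqrt t/\sinh\pi\sqrt t)^{1/2}$. Proposition \ref{edge} says that $f$ is holomorphic in $\Omega$ and that
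\begin{equation}\label{bmedge}
f(\cos\alpha)\sim4\sqrt\pi\,\alpha^{-4}e^{-\pi/\alpha}
\end{equation}
sectorially in $|\arg\alpha|<\pi/2$. For real $\alpha$ this is \eqref{pillai}. In this example we can go beyond the logarithmic scale.

\begin{theorem}\label{wiener}
For two independent Wiener processes, put $x_n=\sqrt{2\pi n}$. As $n\to\infty$ through even integers,
\begin{align}
a_n&=\frac{8\sqrt2}\pi\,n^{3/2}e^{-x_n}\bigl\{\sin(x_n-\pi/4)+o(1)\bigr\},\label{an}\\
f(1)-\hat f_n(1)&=\frac{4\sqrt2}{\pi^{3/2}}\,n^2e^{-x_n}\bigl\{\sin x_n+o(1)\bigr\}.\label{end}
\end{align}
Moreover, $\inf_{\deg P\le n}\|f-P\|_2=\|f-\hat f_n\|_2$ lies between two positive multiples of $n^{5/4}e^{-x_n}$.
\end{theorem}

\begin{proof}
In \eqref{form} we may take $\Psi(\alpha)=\pi/\alpha$, $D=4\sqrt\pi$ and $d=4$. Then $\alpha_n=e^{i\pi/4}\sqrt{\pi/n}$ and $\Theta(n)=-(1-i)x_n$, so \eqref{saddle} reads
\[
I_n^\pm\sim2\sqrt{2n}\,e^{-i\pi/4}e^{-(1-i)x_n}.
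\]
With \eqref{ends} this proves \eqref{an}. The odd coefficients vanish. Comparison with an integral gives
\[
\sum_{k>n,\ k\text{ even}}k^{3/2}e^{-(1-i)x_k}\sim\frac{e^{i\pi/4}}{2\sqrt\pi}\,n^2e^{-(1-i)x_n},
\]
and the sum of the absolute values is $O(n^2e^{-x_n})$. This proves \eqref{end}. In the same way, $\|f-\hat f_n\|_2^2=\sum_{k>n}a_k^2/(k+\frac12)$ is asymptotic to a positive multiple of
\[
n^{5/2}\int_{x_n}^\infty e^{-2x}\sin^2(x-\pi/4)\,dx=\tfrac18n^{5/2}e^{-2x_n}(2-\sin2x_n-\cos2x_n).
\]
The last factor lies between $2-\sqrt2$ and $2+\sqrt2$.
\end{proof}

\begin{remark}
The stopping diagnostic of \cite{erz} is $\|\hat f_n-\hat f_{n-1}\|_\infty=|a_n|$. For large even $n$ with $|\sin x_n|\ge\frac12$, it understates the true uniform error by a factor of at least $\delta\sqrt n$. Also, since $f(1)=0$, \eqref{end} shows that $\hat f_n$ takes negative values for infinitely many $n$.
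\end{remark}

\subsection{Ornstein-Uhlenbeck process}

Let $dX=-rX\,dt+dW$ and $X(0)=0$, with $r>0$. The covariance operator inverts $-d^2/dt^2+r^2$ under the conditions $u(0)=0$ and $u'(1)+ru(1)=0$. Hence $\lambda_k\sim(\pi k)^{-2}$. So $p=2$ and $K=\sqrt2\,\lambda_1^{-1/4}$, where $\lambda_1$ is the top eigenvalue before rescaling.

\subsection{Brownian bridge}

By the Laplace transform in \cite[Section 4.3]{erz}, the eigenvalues are $(2\pi j)^{-2}$, each repeated twice. Thus $p=2$, $\kappa=4$ and $K=2\sqrt\pi$. Asymptotically, half the degree needed for Brownian motion gives the same accuracy.

\subsection{Correlated Brownian motion}\label{cbm}

Now $p=2$ and $K=\sqrt{2\pi}\,\{(1-|c|)/(1+|c|)\}^{1/4}$. The authors of \cite{erz} found the case $c=0.5$ harder to approximate than the independent case. Theorem \ref{rate} shows that every polynomial method shares this difficulty: asymptotically, it needs at least $\sqrt3$ times the degree that suffices when $c=0$.

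\subsection{Fractional Brownian motion}

For Hurst index $H\in(0,1)$, we have $\lambda_k\sim\sin(\pi H)\Gamma(2H+1)(\pi k)^{-2H-1}$ by \cite{bronski}. The optimal polynomial error is therefore $\exp\{-(K+o(1))n^{2/(2H+3)}\}$. Rougher paths give densities which are easier to approximate.

\section{The best use of $n$ moments}

In this section $f$ is the density for two independent Wiener processes. Is the exponent $1/2$ a limitation of polynomials, or of the moments themselves? A lower bound for arbitrary rules must refer to a class of densities, since a rule could otherwise ignore its input and return $f$.

For a locally bounded function $M$ on $(-\pi/2,\pi/2)$, let $\cC(M)$ be the class of probability densities $\varphi$ on $(-1,1)$ which extend holomorphically to $\Omega$ and satisfy
\[
|\varphi(\tanh(x+iy))|\le M(y)\,e^{-\cos y\cosh x}\qquad(x\in\R,\ |y|<\pi/2).
\]
By \eqref{bmedge}, $f(\tanh z)\sim4\sqrt\pi\cosh^4z\,e^{-\pi\cosh z}$ as $|\Re z|\to\infty$ in closed substrips. So $f\in\cC(M)$ for some $M$.

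\begin{theorem}\label{minimax}
\textup{(a)} Let $0<\eta<2/3$. There are explicit approximants $\varphi_n$, linear in the moments of $\varphi$ of orders $0,\dots,n$, such that for every $M$,
\[
\sup_{\varphi\in\cC(M)}\|\varphi-\varphi_n\|_\infty=O(\exp(-n^\eta)).
\]
\textup{(b)} There is an $M$ with the following property. For all large $n$, the class $\cC(M)$ contains $f$ and a density $f_n$ with the same moments up to order $n$, such that $f_n/f\to1$ uniformly on $(-1,1)$ and
\[
\|f_n-f\|_\infty\ge\exp(-15\,n^{2/3}\log n).
\]
Any rule based on these moments, linear or not, therefore errs by at least half this amount on $f$ or on $f_n$.
\end{theorem}

Part (a) uses the familiar device of re-expanding a Taylor series in a conformal variable; see \cite{costin} and the references there.

\begin{proof}
(i) Let $H_a$ be the space of holomorphic functions on $|\Im z|<a$, normed by the supremum of their $L^2$ norms on horizontal lines. The mean value property gives
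\begin{equation}\label{point}
|g(z)|\le C\|g\|_{H_a}(a-|\Im z|)^{-1/2}.
\end{equation}
Define
\[
Tg(w)=\frac1{2\pi}\int_\R\frac{g(x)\,dx}{\cosh(w-x)},\qquad
\Delta G(z)=G(z+i\pi/2)+G(z-i\pi/2).
\]
The operator $T$ is the Fourier multiplier $1/(2\cosh(\pi\xi/2))$. By the Paley-Wiener theorem it is an isomorphism of $H_a$ onto $H_{a+\pi/2}$, with inverse $\Delta$. If $g(z)=\varphi(\tanh z)/\cosh z$, then near $w=0$,
\begin{equation}\label{mom}
2\pi\cosh w\;Tg(w)=\int_{-1}^1\frac{\varphi(t)\,dt}{1-t\tanh w}
=\sum_{j\ge0}\tanh^jw\int_{-1}^1t^j\varphi(t)\,dt.
\end{equation}
So the moments up to order $n$ and the Taylor coefficients of $Tg$ at $0$ up to order $n$ determine each other linearly.

\medskip\noindent
(ii) To prove (a), choose $W\in(\pi/2,\pi)$ with $1-\eta\pi/(2W)>\eta$. For $\varphi\in\cC(M)$, the function $g$ is bounded in each $H_a$ with $a<\pi/2$. Thus $|Tg|\le C$ on $|\Im w|<W$. The map $\zeta=\tanh(\pi w/(4W))$ takes this strip onto the unit disc, so $Tg=\sum b_j\zeta^j$ with $|b_j|\le C$. The partial sum $G_n=\sum_{j\le n}b_j\zeta^j$ is determined by the given moments. Set
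\[
\varphi_n(\tanh x)=\begin{cases}\cosh x\;\Delta G_n(x),&\cosh x\le n^\eta,\\0,&\text{otherwise.}\end{cases}
\]
In the second case the error is at most $M(0)\exp(-n^\eta)$. In the first case, at $w=x\pm i\pi/2$ we have
\[
1-|\zeta|^2=\frac{2\cos(\pi^2/(4W))}{\cosh(\pi x/(2W))+\cos(\pi^2/(4W))}\ge\delta n^{-\eta\pi/(2W)}.
\]
The error is then at most $Cn^\eta|\zeta|^{n+1}/(1-|\zeta|)$, which is $O(\exp(-n^\eta))$ by the choice of $W$.

\medskip\noindent
(iii) For (b) we need a perturbation which has vanishing moments and also decays faster than $f$. We use one cutoff for each requirement. Let $R=\lceil14n^{2/3}\rceil$ and $N=2R$, with $n$ so large that $N\le n$. On $|\Im w|<\pi$, now put $\zeta=\tanh(w/4)$, so that $|\zeta|<1$, and define
\[
U(w)=N\binom{n+N}N\int_{\zeta^2}^1t^n(1-t)^{N-1}dt,\qquad
V(w)=\frac{(n+N)^{n+N}}{n^nN^N}\,\zeta^{2n}(1-\zeta^2)^N.
\]
Both $1-U$ and $V$ are $O(w^{2n})$ at $0$. On the real line $0\le U\le1$, and $V=1$ where $\zeta^2=n/(n+N)$. We have
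\[
\binom{n+N}N\le\frac{(n+N)^{n+N}}{n^nN^N}\le\Bigl(\frac{en}R\Bigr)^{2R},\qquad
|1-\zeta^2|^2\le\frac8{\cosh\Re w}.
\]
Integrating along a straight segment in the definition of $U$, we deduce
\begin{equation}\label{UV}
|U(w)|,\ |V(w)|\le\Bigl(\frac{60n^2}{R^2\cosh\Re w}\Bigr)^R.
\end{equation}
For $z=x+iy$ with $|y|<\pi/2$, put $u=8\cosh z$, so that $\Re u>0$, and define
\[
\chi(z)=e^{-u}\sum_{j<R}\frac{u^j}{j!}=1-\int_0^u\frac{t^{R-1}e^{-t}}{(R-1)!}\,dt.
\]
These two expressions give
\begin{equation}\label{chi}
|\chi(z)|\le e\,(8\cosh x)^Re^{-8\cos y\cosh x},\qquad
|1-\chi(z)|\le\frac{|u|^R}{R!}\le\Bigl(\frac{22\cosh x}R\Bigr)^R.
\end{equation}
When we multiply the last bound by \eqref{UV}, the powers of $\cosh x$ cancel:
\begin{equation}\label{small}
|1-\chi(z)|\max\bigl\{|U(z\pm i\pi/2)|,\,|V(z\pm i\pi/2)|\bigr\}
\le\Bigl(\frac{1320n^2}{R^3}\Bigr)^R\le2^{-R}.
\end{equation}
This is where the exponent $2/3$ enters.

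\medskip\noindent
(iv) For $r\in H_{\pi/2}$, write $g_r=\Delta\bigl[(1-\zeta^2)V+U\,Tr\bigr]$. This belongs to $H_{\pi/2}$, because $1-\zeta^2\in H_\pi$ and $U,V$ are bounded. By \eqref{small}, the affine map $r\mapsto(1-\chi)g_r$ acts on $H_{\pi/2}$, and both its constant term and its linear part have norm at most $C2^{-R}$. For large $n$ it has a fixed point $r$, of norm at most $C2^{-R}$. Put
\[
g=\chi g_r=g_r-r,\qquad\text{so that}\qquad Tg=(1-\zeta^2)V+(U-1)\,Tr.
\]
Then $Tg=O(w^{2n})$ at $0$. At a real point where $V=1$, \eqref{point} gives
\[
|Tg|\ge\frac N{n+N}-C2^{-R}\ge\frac1n.
\]
The kernel of $T$ has integral $1/2$, so $\sup_\R|g|\ge1/n$. On the other hand, \eqref{point}, \eqref{UV} and \eqref{chi} give
\[
|g(z)|=|\chi(z)g_r(z)|\le C(3n^{2/3})^R(\pi/2-|y|)^{-1/2}e^{-8\cos y\cosh x}.
\]
Every step preserves the property of being real on $\R$. Define
\[
f_n(\tanh z)=f(\tanh z)+n^{-R}g(z)\cosh z.
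\]
By \eqref{mom}, $f_n$ and $f$ have the same moments of orders $0,\dots,n$. Since $(3n^{-1/3})^R\to0$, the bound on $g$, the positivity of $f$ and \eqref{bmedge} show that $f_n/f\to1$ uniformly. So $f_n$ is a probability density for large $n$. The same bound places all these $f_n$ in one class $\cC(M)$. Finally, $\|f_n-f\|_\infty\ge n^{-R-1}$, which proves (b).
\end{proof}

\begin{remark}
Part (b) concerns the information in the moments, the analyticity and the decay. We do not claim that $f_n$ is the density of the empirical correlation of a Gaussian pair.
\end{remark}

\section{A natural boundary}

The calculation in \cite{erz} stops at order 16 because the integrals become too costly. One might hope to generate the remaining moments from a recurrence, or to reduce the integral in \cite{pillai} to a hypergeometric or similar function. Our last result is an obstruction to both.

\begin{theorem}\label{boundary}
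For two independent Wiener processes, or two independent Brownian bridges, $f$ is holomorphic in $\Omega$ and cannot be continued, from either side, across any point of $(-\infty,-1)\cup(1,\infty)$. Consequently $f$ satisfies no nontrivial linear differential equation with polynomial coefficients, and $(E\rho^n)_{n\ge0}$ satisfies no nontrivial linear recurrence with coefficients polynomial in $n$.
\end{theorem}

\begin{proof}
Here $\tau=\pi/2$, so Proposition \ref{edge} gives holomorphy in $\Omega$. With $\nu=1$ for Wiener processes and $\nu=2$ for bridges, $L(t)=(2\pi\sqrt t)^{\nu/2}h(\pi\sqrt t)$, where
\[
h(\theta)=(2\sinh\theta)^{-\nu/2}=\sum_{j\ge0}c_je^{-(4j+\nu)\theta/2}\qquad(\Re\theta>0)
\]
and every $c_j$ is positive.

\medskip\noindent
(i) Let $a,b$ be positive integers congruent to $1$ modulo $4$, and put $y=(a/b)^2e^{i(\pi-2\psi)}$. We show that $|S(y)|\to\infty$ as $\psi\downarrow0$.

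Fix $t_0=\frac12\min(1,b^2/a^2)$. In \eqref{S}, take the contour along the imaginary axis from $-i\infty$ to $-it_0$, then counterclockwise along $|t|=t_0$ to $t_0e^{i\psi}$, and then out along the ray $\arg t=\psi$. By \eqref{Phi}, this represents $S$ in $-\pi/2<\arg y<\pi-\psi$. The first two pieces stay bounded as $\psi\downarrow0$.

On the ray, put $\eta=\tan(\psi/2)$, and define $v>0$ by
\[
\pi\sqrt{-t}=bv(\eta-i),\qquad\pi\sqrt{yt}=av(\eta+i).
\]
The ray starts at a value $v_0$ which has a positive limit. Substitute $x=\eta v$. Up to a factor with a nonzero limit, the third piece is
\begin{equation}\label{osc}
\eta^{-\nu}\int_{\eta v_0}^\infty x^{\nu-1}h(bx-ibx/\eta)\,h(ax+iax/\eta)\,dx.
\end{equation}
Split the integral at a fixed $\varepsilon\in(0,1)$. On $x\ge\varepsilon$ we may multiply the two series and integrate term by term. By the Riemann-Lebesgue lemma, this part of the integral tends to
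\[
\sum_{b(4j+\nu)=a(4k+\nu)}c_jc_k\int_\varepsilon^\infty x^{\nu-1}e^{-a(4k+\nu)x}dx.
\]
All terms are positive, and one is given by $4j+\nu=\nu a$, $4k+\nu=\nu b$. So the limit exceeds a positive constant independent of $\varepsilon$.

For the other part, $|\sinh(x+i\phi)|\ge\max(x,|\sin\phi|)$ gives $|h(x+i\phi)|^2\le x^{1/2-\nu}|\sin\phi|^{-1/2}$. Hence, for small $\eta$, that part is at most
\[
C\sqrt\eta\int_{v_0}^{\varepsilon/\eta}v^{-1/2}\bigl(|\sin av|^{-1/2}+|\sin bv|^{-1/2}\bigr)\,dv\le C\sqrt\varepsilon
\]
in modulus. Taking $\varepsilon$ small, we see that \eqref{osc} has modulus at least $\delta\eta^{-\nu}$, as required.

The points $-(a/b)^2$ are dense in $(-\infty,0)$, so $S$ cannot be continued from above across any point of that half-line. Recall that $Q(\cosh s)=-\cosh s\,\frac d{ds}S(e^{2s})$, and that $\cosh(x+i\pi/2)=i\sinh x$. It follows that $Q$ cannot be continued from the right half-plane across any point of the imaginary axis.

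\medskip\noindent
(ii) We next show that the passage from $Q$ to $f$ cannot remove these singularities. Suppose $g$ is holomorphic in the right half-plane, decays sectorially faster than every power, and continues across a point $u_0\ne0$ of the imaginary axis. We claim that $\cA g$ continues across $u_0$ too.

Let $D$ be a disc centered at $u_0$, disjoint from $\R$, to which $g$ extends. Choose $u_1\in D$ with $\Re u_1>0$, and let $\Gamma=\{tu_1:t\ge1\}$. For $u\in D$ on the open segment from $0$ to $u_1$, and with suitable branches,
\[
\tfrac12\cA g(u)=(u_1-u)^{1/2}\int_0^1\frac{g(u+t(u_1-u))\,dt}{t^{1/2}\,(2u+t(u_1-u))^{1/2}}
+\int_\Gamma\frac{g(v)\,dv}{v\,(1-u^2/v^2)^{1/2}}.
\]
Both terms are holomorphic on the slit disc $D\setminus\Gamma$, which contains $u_0$. The identity theorem proves the claim.

By \eqref{fm} with $c=0$, we have $f(\tanh z)=\cosh^3z\,F(\cosh z)$, where $F=\cA m$. Abel inversion as in \eqref{abel} gives, throughout the right half-plane,
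\[
m(u)=-\frac u{2\pi}\,\cA F'(u),\qquad Q=\cA[u\,m(u)].
\]
If $f$ continued across a point of a cut, then $f(\tanh z)$ would continue across a point $x\pm i\pi/2$ with $x\neq0$. There $\cosh$ is locally invertible, so $F$ would continue across $\pm i\sinh x$. By the claim, so would $m$ and then $Q$. This contradicts (i).

\medskip\noindent
(iii) A solution of a linear differential equation with polynomial coefficients continues along every path which avoids a certain finite set. So $f$ is not such a solution. If the moments obeyed a linear recurrence with polynomial coefficients, then
\[
\sum_{n\ge0}E\rho^n\,w^{-n-1}=\int_{-1}^1\frac{f(t)\,dt}{w-t}
\]
would satisfy a homogeneous differential equation of this kind \cite[Theorem 1.5]{stanley}. So would its continuations across $(-1,1)$ from above and from below. Their difference is $-2\pi if$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

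\bibitem{boyd} J.~P. Boyd. The rate of convergence of Chebyshev polynomials for functions which have asymptotic power series about one endpoint. {\em Mathematics of Computation}, 37:189--195, 1981.

\bibitem{bronski} J.~C. Bronski. Small ball constants and tight eigenvalue asymptotics for fractional Brownian motions. {\em Journal of Theoretical Probability}, 16:87--100, 2003.

\bibitem{costin} O.~Costin and G.~V. Dunne. Uniformization and constructive analytic continuation of Taylor series. {\em Communications in Mathematical Physics}, 392:863--906, 2022.

\bibitem{elliott} D.~Elliott and G.~Szekeres. Some estimates of the coefficients in the Chebyshev series expansion of a function. {\em Mathematics of Computation}, 19:25--32, 1965.

\bibitem{erz} P.~A. Ernst, L.~C.~G. Rogers, and Q.~Zhou. Yule's ``nonsense correlation'' solved: Part II. arXiv:1909.02546. Published as: Yule's ``nonsense correlation'': moments and density. {\em Bernoulli}, 31:412--431, 2025.

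\bibitem{esw} P.~A. Ernst, L.~A. Shepp, and A.~J. Wyner. Yule's ``nonsense correlation'' solved! {\em The Annals of Statistics}, 45:1789--1809, 2017.

\bibitem{miller} G.~F. Miller. On the convergence of the Chebyshev series for functions possessing a singularity in the range of representation. {\em SIAM Journal on Numerical Analysis}, 3:390--409, 1966.

\bibitem{phillips} P.~C.~B. Phillips. Understanding spurious regressions in econometrics. {\em Journal of Econometrics}, 33:311--340, 1986.

\bibitem{pillai} U.~Pillai. Exact laws of Yule's nonsense correlation for two and three random walks. arXiv:2612.27038, 2026.

\bibitem{stanley} R.~P. Stanley. Differentiably finite power series. {\em European Journal of Combinatorics}, 1:175--188, 1980.

\bibitem{szego} G.~Szeg\H{o}. {\em Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.

\bibitem{yule} G.~U. Yule. Why do we sometimes get nonsense-correlations between time-series? A study in sampling and the nature of time-series. {\em Journal of the Royal Statistical Society}, 89:1--63, 1926.

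\end{thebibliography}
\end{document}
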